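\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\mc{\mathcal}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Negative Imaginary Feedback Equivalence for Distributed-Parameter Systems of Uniform Relative Degree: A M\"untz Condition in Relative Degree Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a distributed-parameter plant can be made negative imaginary (NI) by a regular, possibly dynamic, state feedback that preserves exponential stability. The plant is linear, time-invariant, square and exponentially stable (or has first been stabilized). It has finitely many inputs and a uniform relative degree $r>0$. For $r<2$, such a feedback exists if and only if the plant is weakly minimum phase and has no zero at the origin. For $r>2$, none exists. For $r=2$, the finite-dimensional criterion fails, and exactly one more condition is needed: the zeros in some strip around the imaginary axis must satisfy $\sum 1/|z|<\infty$. We also find the least condition number of the feedback, up to constants that depend on frequency-domain bounds for the plant but not on its order. The results yield exact criteria for feedback passivation and for robust stabilization against strictly negative imaginary uncertainty acting at the new input. With an end force as input and the centre of mass as output, a beam can be made NI in this sense and a rod cannot.
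\end{abstract}

\begin{IEEEkeywords}
Negative imaginary systems, feedback equivalence, distributed-parameter systems, passivity, zero dynamics.
\end{IEEEkeywords}

\section{INTRODUCTION}

Negative imaginary (NI) systems theory \cite{LP,PL} was developed for the robust control of flexible structures that are driven by forces and observed through positions. A stable scalar system is NI when its phase lies in $[-\pi,0]$ at positive frequencies. Such a system may have relative degree two, which a positive real (PR) system may not. Its positive feedback loop with a strictly negative imaginary (SNI) system is stable under conditions at zero and infinite frequency alone.

One therefore wants to know which plants can be given the NI property by feedback. For the PR property the classical answer is relative degree one together with Lyapunov stable zero dynamics, called weak minimum phase \cite{KS,SKS,BIW}. Shi, Petersen and Vladimirov \cite{SPV1} found the NI counterpart. For a controllable plant of relative degree one or two without a zero at the origin, weak minimum phase is necessary and sufficient. They later treated mixed relative degrees \cite{SPV2} and a class of nonlinear plants \cite{SPV3}; see also \cite{DP}.

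These results are finite-dimensional, whereas a flexible structure has infinitely many modes and may have infinitely many zeros on or near the imaginary axis. For infinite-dimensional systems, the literature provides NI definitions and stability theorems \cite{FLN,KPR}, normal forms \cite{IST}, and stabilization results for systems that are already almost passive \cite{CW}. We know of no criterion for NI or PR feedback equivalence that allows such zeros.

This paper gives one. We consider square, exponentially stable plants with finitely many inputs and a uniform relative degree $r>0$, which need not be an integer. The feedback may be dynamic, and it must be regular and preserve exponential stability. Theorem \ref{thm:main} shows that the criterion of \cite{SPV1} remains valid for $r<2$. It is false for $r=2$, the case that distinguishes NI from PR theory. There one must add the M\"untz condition
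\[
\sum_{\text{zeros } z,\ \re z\ge-\delta}\frac1{1+|z|}<\infty\qquad\text{for some }\delta>0 .
\]
No separation of the zeros is assumed. Theorem \ref{thm:cost} shows that this sum also determines, up to constants, how ill-conditioned the feedback must be. That statement has content for rational plants too. In Section \ref{sec:example}, every modal truncation of a rod can be made NI, but the cost grows like the logarithm of the number of modes.

The new condition has a mechanical meaning. If the closed loop $R$ is NI, then $(sR)^{-1}$ is a passive impedance, in which an undamped zero $j\omega_k$ appears as a mass on a spring. In relative degree two, exponential stability forces this mass to be at least a constant times $1/\omega_k$, and the total mass must be finite. The main work is to show that nothing else obstructs the equivalence. We realize each cluster of zeros by a rational model in the sense of Fuhrmann \cite{Fu} and make it dissipative by the Kreiss matrix theorem \cite{KL}. We then add up the resulting passive systems, using a conformal map to keep the sum of the right size.

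There are two related results in function theory. In the scalar case our problem is an endpoint version of that of Helson and Szeg\H{o} \cite{HS}, whose theorem concerns phase intervals of length strictly less than $\pi$. The idea that positivity limits the boundary zeros of a smooth analytic function appears in \cite{NO}.

Section \ref{sec:pre} collects background material. Section \ref{sec:NI} proves the NI criterion, and Section \ref{sec:PR} its PR counterpart. Section \ref{sec:robust} treats SNI uncertainty. Section \ref{sec:example} compares a rod with a beam, and Section \ref{sec:conclusion} states what remains open.

\textbf{Notation}: We write $s=x+j\omega$ and $\CC_a=\{s:x>a\}$. For a square matrix $X$, $\He X=(X+X^*)/2$, and $\spec X$ lists the eigenvalues with multiplicity. A bar denotes entrywise conjugation. A function $G$ is \emph{real} if $G(\bar s)=\overline{G(s)}$. The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $\|G\|_\infty=\sup_{s\in\CC_0}\|G(s)\|$. Powers of $s+1$ take their principal values.

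\section{PRELIMINARIES}\label{sec:pre}

\begin{definition}[Exponentially Stable Transfer Functions]
$\mc H$ is the set of real $p\times p$ matrix functions that are analytic and bounded on $\CC_{-\sigma}$ for some $\sigma>0$. A function $U$ is a \emph{unit} if $U,U^{-1}\in\mc H$. Its condition number is $\kappa(U)=\|U\|_\infty\|U^{-1}\|_\infty$.
\end{definition}

A function in $\mc H$ is Lipschitz on a half-plane slightly larger than $\CC_0$. It is therefore a unit as soon as its inverse is bounded on $\CC_0$.

\begin{definition}[NI and SNI Systems \cite{LP,KPR}]
$R\in\mc H$ is NI if $j[R(j\omega)-R(j\omega)^*]\ge0$ for all $\omega>0$. It is SNI if this matrix is positive definite for all $\omega>0$.
\end{definition}

\begin{definition}[Positive Real Systems]
A real matrix function $Z$ is PR if it is analytic and satisfies $\He Z\ge0$ on $\CC_0$.
\end{definition}

The following facts are standard.

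\begin{lemma}[Properties of PR Functions]\label{lem:PR}\leavevmode
\begin{enumerate}
\item If $Z$ is PR and $\det Z\not\equiv0$, then $Z$ is invertible on $\CC_0$ and $Z^{-1}$ is PR.
\item If $Z$ is PR and $x,a>0$, then
\begin{equation}\label{eq:harnack}
\|Z(x+j\omega)-Z(a+j\omega)\|\le2\max\{a/x,\,x/a\}\,\tr\He Z(a+j\omega).
\end{equation}
\item If $(s+1)^rR\in\mc H$ for some $r>0$, then $R$ is NI if and only if $sR$ is PR.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Suppose $Z(s_0)\xi=0$ with $s_0\in\CC_0$. The nonnegative harmonic function $\xi^*(\He Z)\xi$ then vanishes identically. Thus $Z\xi=-Z^*\xi$ is both analytic and antianalytic, so $Z\xi\equiv0$ and $\xi=0$. Also $\He Z^{-1}=Z^{-*}(\He Z)Z^{-1}$.

2) For $f=\xi^*Z\xi$ with $|\xi|=1$, the Schwarz--Pick lemma gives $|f'(s)|\le\re f(s)/\re s$. Hence $\re f(t+j\omega)\le\max\{a/t,t/a\}\re f(a+j\omega)$. Integrate $|f'|$ between $a$ and $x$, and use that the norm is at most twice the numerical radius.

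3) We have $2\He[j\omega R(j\omega)]=\omega j[R(j\omega)-R(j\omega)^*]$. Since $R$ is real, it is NI exactly when $\He(sR)\ge0$ on the imaginary axis. As $\|sR\|=O(|s|^{1-r})$, the Phragm\'en--Lindel\"of theorem applied to $\exp(-\xi^*sR\xi)$ extends this inequality to $\CC_0$. The converse follows by continuity.
\end{proof}

\begin{lemma}[Kreiss Matrix Theorem {\cite[Sec.~2.3]{KL}}]\label{lem:kreiss}
Suppose $A\in\CC^{n\times n}$ satisfies $\|(sI-A)^{-1}\|\le K/x$ on $\CC_0$. Then there is a Hermitian matrix $P$ with $PA+A^*P\le0$ and $K_1^{-1}I\le P\le K_1I$, where $K_1$ depends only on $n$ and $K$.
\end{lemma}

\section{FEEDBACK EQUIVALENCE TO A NEGATIVE IMAGINARY SYSTEM}\label{sec:NI}

Consider a plant with input $u$, output $y$ and transfer function $N\in\mc H$.

\begin{definition}[Feedback Equivalence]\label{def:equiv}
The plant is feedback equivalent to an NI (respectively, PR) system if $NU$ is NI (respectively, PR) for some unit $U$.
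\end{definition}

\begin{remark}
Here $U$ is the closed-loop map from the new input $v$ to $u$. Let $(\mc A,\mc B,\mc C)$ be a stable realization with state $\mathbf x$. A law $u=K\mathbf x+K_vv$ with $\mc A+\mc BK$ Hurwitz and $K_v$ nonsingular gives the unit
\[
U=[I-K(sI-\mc A)^{-1}\mc B]^{-1}K_v .
\]
Admissible state feedback that preserves exponential stability of a well-posed system gives a unit in the same way \cite{St}. Conversely, any unit is obtained by appending a stable realization of $U^{-1}$ driven by $u$ and equating its output to $v$. Definition \ref{def:equiv} thus describes regular dynamic state feedback; compare \cite{HH}. In particular, our necessary conditions apply to static feedback.

An exponentially stabilizable plant is handled by stabilizing it first, since two such preliminary feedbacks differ by a unit. Unlike \cite{SPV1}, we require exponential stability of the closed loop in place of minimality. This rules out hiding undamped modes by cancellation.
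\end{remark}

\begin{definition}[Relative Degree]
The plant has (uniform) relative degree $r\ge0$ if
\[
L(s):=(s+1)^rN(s)
\]
belongs to $\mc H$ and $L^{-1}$ is bounded on $\CC_\alpha$ for some $\alpha>0$. The \emph{zeros} of the plant are those of $\det L$, counted with multiplicity.
\end{definition}

\begin{definition}[Weakly Minimum Phase]\label{def:wmp}
The plant is weakly minimum phase if $L$ is invertible on $\CC_0$ and $\|L(s)^{-1}\|\le M(1+1/x)$ there for some constant $M$.
\end{definition}

For rational $N$, this says that $L^{-1}$ has no poles in $\CC_0$ and only simple poles on the imaginary axis, which is the notion used in \cite{SPV1}. Corollary \ref{cor:time} shows that in general it means bounded zero dynamics.

\begin{definition}[M\"untz Condition]
For small $\delta>0$, let $\mu(\delta)=\sum(1+|z|)^{-1}$, where the sum is over the zeros with $\re z\ge-\delta$. The plant satisfies the M\"untz condition if $\mu(\delta)<\infty$ for some $\delta>0$.
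\end{definition}

For a weakly minimum phase plant we fix $0<\sigma\le1/2$ and $M$ such that $L$ is analytic on $\CC_{-\sigma}$ and
\begin{equation}\label{eq:data}
\|L(s)\|\le M\ \text{ on }\CC_{-\sigma},\qquad \|L(s)^{-1}\|\le M(1+1/x)\ \text{ on }\CC_0 .
\end{equation}
The letters $C$ and $c$ denote positive constants, which may change from line to line. They depend only on $p$, $\sigma$, $M$ and the exponent $\rho$ introduced below. When a DC gain $I/\lambda$ is assigned, they may also depend on $\lambda$ and on an upper bound for $\|L(0)^{-1}\|$. The next two subsections assume (\ref{eq:data}).

\subsection{Local Models of the Zero Dynamics}

\begin{lemma}\label{lem:zeros}
For each real $t$, the set $\{s:x\ge-3\sigma/4,\ |\omega-t|\le2\}$ contains at most $C$ zeros. If $x\ge-3\sigma/4$ and $s$ is at distance at least $\eta>0$ from all zeros, then $\|L(s)^{-1}\|$ is bounded by a constant depending only on $p,\sigma,M,\eta$.
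\end{lemma}

\begin{proof}
The bounds (\ref{eq:data}) are invariant under vertical translation and define a normal family on $\CC_{-\sigma}$. Every limit in this family is nonsingular at $s=1$, so the zeros of its determinant are isolated. If either claim failed along a sequence, we could translate the offending points into a fixed compact set and pass to a limit. Hurwitz's theorem would then give a contradiction.
\end{proof}

We now divide a strip around the axis into cells
\[
Q_k=\{s:-a_k<x<1,\ t_k<\omega<t_{k+1}\},\qquad k\in\mathbb Z,
\]
where $a_k=a_{-k}\in[\sigma/4,\sigma/2]$ and $t_k=-t_{1-k}\in[k-3/4,k-1/4]$. By Lemma \ref{lem:zeros} and the pigeonhole principle, these numbers can be chosen so that every zero is at distance at least $2\eta$ from every $\partial Q_k$. Here $0<\eta\le\sigma/8$ depends only on $p,\sigma,M$, and it is fixed from now on.

\begin{lemma}\label{lem:local}
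There are matrices $A_k,B_k$, possibly of dimension zero, with $A_{-k}=\bar A_k$ and $B_{-k}=\bar B_k$, such that the following hold. Here
\[
Z_k(s)=B_k^*(sI-A_k)^{-1}B_k,\qquad d_k(s)=\operatorname{dist}(s,\spec A_k).
\]
\begin{enumerate}
\item $A_k$ has dimension at most $C$, and its eigenvalues are zeros lying in $Q_k$. Moreover $\He A_k\le0$ and $\|A_k-jkI\|+\|B_k\|\le C$.
\item $\|(sI-A_k)^{-1}\|$ is at most $C/(1+|s-jk|)$ if $d_k(s)\ge\eta$, and at most $C/d_k(s)$ if $s\in\CC_0$.
\item $Z_kL$ is analytic and bounded by $C$ on $\CC_{-\sigma}$.
\item If $s\in\CC_0$ lies in the closure of $Q_k$, then $\|L(s)^{-1}\|\le C(1+1/d_k(s))$.
\item If $s\in\CC_0$ and $d_k(s)\le\eta$, then $|L(s)^{-1}y|\le C(|y|+|Z_k(s)y|)$ for all $y\in\CC^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat $k\ge0$, drop the index, and obtain $k<0$ by conjugation.

\textbf{Step 1: Realization.} Let $X$ be the space of strictly proper rational row vectors $g$ with all poles in $Q$ such that $gL$ is analytic in $Q$. Give it the norm of $L^2(\partial Q)$. Since $g=(gL)\operatorname{adj}L/\det L$, the poles of $g$ are among the zeros in $Q$, with multiplicity. Hence $\dim X\le C$.

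Let the rows of $G$ be an orthonormal basis of $X$, so that $\|\xi^*G\|_X=|\xi|$. The map $g\mapsto sg-\lim_{s\to\infty}sg$ preserves $X$. Therefore $G=(sI-A)^{-1}B$ for some matrices $A,B$. If $\xi^*A=z\xi^*$ with $\xi\ne0$, then $\xi^*B/(s-z)$ is a nonzero element of $X$, so $z$ is a zero in $Q$. The identities
\[
B=\frac1{2\pi j}\oint_{\partial Q}G(s)\,ds,\qquad (A-jkI)G=(s-jk)G-B
\]
give $\|B\|+\|A-jkI\|\le C$. Cramer's rule and the Neumann series now give the first bound in 2). Thus $\|G\|\le C$ outside $Q$, and the maximum principle gives $\|GL\|\le C$ on $\CC_{-\sigma}$.

\textbf{Step 2: Dissipativity.} Let $s\in\CC_0$ and $d(s)\le\eta$. Then $\|G(s)\|\le\|G(s)L(s)\|\,\|L(s)^{-1}\|\le C/x$. For $\zeta\in\partial Q$ we have $|\zeta-s|\ge\eta$ and
\[
(sI-A)^{-1}G(\zeta)=\frac{G(s)-G(\zeta)}{\zeta-s}.
\]
Multiplying by $\xi^*$ and taking norms in $X$ gives $\|(sI-A)^{-1}\|\le C/x$. The same bound holds when $d(s)\ge\eta$, by Step 1.

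Take $P$ from Lemma \ref{lem:kreiss} and replace $A,B,G$ by $P^{1/2}AP^{-1/2}$, $P^{1/2}B$, $P^{1/2}G$. The earlier bounds persist, and now
\begin{equation}\label{eq:riesz}
\He A\le0,\qquad c|\xi|\le\|\xi^*G\|_X\le C|\xi| .
\end{equation}
For $k=0$, the isometric conjugation $g(s)\mapsto\overline{g(\bar s)}$ preserves $X$. We then choose a real basis and replace $P$ by $(P+\bar P)/2$, so that $A$ and $B$ are real. Since $Z_k=B^*G$, items 1) and 3) are proved.

For the second bound in 2) we argue as in \cite{DS}. Let $T$ be a unitary triangularization of $sI-A$, and let $D=\diag|T_{ii}|$. Since $\He T\ge0$, we have $|T_{il}|^2\le4|T_{ii}||T_{ll}|$ for $i<l$. Thus $D^{-1/2}TD^{-1/2}$ is triangular, with unimodular diagonal and all entries bounded by $2$. Its inverse is bounded by $C$, so $\|T^{-1}\|\le C/d(s)$.

\textbf{Step 3: Recovering $L^{-1}$.} Write $L^{-1}=\Pi+E$, where $\Pi$ is the sum of the principal parts in $Q$. The function $E$ is the Cauchy integral of $L^{-1}$ over the boundary of the $\eta$-neighbourhood of $Q$. By Lemma \ref{lem:zeros}, $\|E\|\le C$ on the closure of $Q$, and so $\|\Pi\|\le C$ on $\partial Q$. The rows of $\Pi$ lie in $X$, because $\Pi L=I-EL$. By (\ref{eq:riesz}), $\Pi=\Gamma G$ with $\|\Gamma\|\le C$. Hence, on the closure of $Q$,
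\begin{equation}\label{eq:recover}
|L(s)^{-1}y|\le C(|y|+|G(s)y|).
\end{equation}
This proves 4).

For 5), put $T=sI-A$ and $\xi=G(s)y$. Then $\|T\|\le C$, $\He T\ge0$ and $T\xi=By$. The identity
\[
(\zeta-s)\xi^*G(\zeta)=\xi^*B-\xi^*TG(\zeta),\qquad\zeta\in\partial Q,
\]
and (\ref{eq:riesz}) give $|\xi|\le C(|B^*\xi|+|T^*\xi|)$. Since $\He T\ge0$, we also have $|(\He T)\xi|^2\le\|T\|\re(\xi^*T\xi)$. Therefore
\[
|T^*\xi|\le|T\xi|+2|(\He T)\xi|\le C|y|+C(|\xi||y|)^{1/2}.
\]
It follows that $|\xi|\le C(|B^*\xi|+|y|)$. As $B^*\xi=Z_k(s)y$, inequality (\ref{eq:recover}) gives 5).
\end{proof}

\subsection{Construction of the Feedback}

Fix numbers $\rho$ and $\delta$ with
\begin{equation}\label{eq:delta}
-1<\rho\le1,\qquad0<\delta\le\eta,\qquad\delta\mu(\delta)\le1\ \text{ if }\rho=1 .
\end{equation}
Let $\mc K$ be the set of $k$ for which $A_k$ has an eigenvalue with real part at least $-\delta$. Put $w(s)=|s+1|^\rho$ and $w_k=(1+|k|)^\rho$. Each cell with $k\in\mc K$ contains a zero counted in $\mu(\delta)$, so
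\begin{equation}\label{eq:mass}
\delta\sum_{k\in\mc K}w_k^{-1}\le C\qquad\text{if }\rho=1 .
\end{equation}
The lack of passivity that we shall have to cover is measured on $\CC_0$ by
\begin{equation}\label{eq:h}
h(s)=\delta\sum_{k\in\mc K}w_k\tr\He\,((s+\delta)I-A_k)^{-1}
=\delta\sum_{k\in\mc K}\ \sum_{z\in\spec A_k}w_k\frac{x+\delta-\re z}{|s+\delta-z|^2}.
\end{equation}
Call $k$ \emph{near} to $s$ if $|s-jk|<4$, and \emph{far} otherwise. At most eight indices are near to a given $s\in\CC_{-1/2}$, and they satisfy $cw(s)\le w_k\le Cw(s)$.

\begin{lemma}\label{lem:sums}
Under (\ref{eq:delta}), we have $h\le Cw$ on $\CC_0$, and
\begin{equation}\label{eq:sum}
\delta\sum_{k\in\mc K}\frac{w_k(1+x)}{|s+1-jk|^2}\le Cw(s)\qquad\text{on }\CC_{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\ell=|s+1|$ and split the sum in (\ref{eq:sum}) into three ranges.
\begin{itemize}
\item The terms with $|k|\le\ell/2$ contribute at most $C\ell^{-1}\sum_{|k|\le\ell/2}w_k\le C\ell^\rho$, since $\rho>-1$.
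\item For $\ell/2<|k|<2\ell$, use $w_k\le C\ell^\rho$ and $\sum_{k\in\mathbb Z}(1+x)|s+1-jk|^{-2}\le C$.
\item The other terms contribute at most $C\delta\ell\sum_{k\in\mc K,\,|k|\ge2\ell}|k|^{\rho-2}$. This is at most $C\ell^\rho$, by direct summation if $\rho<1$ and by (\ref{eq:mass}) if $\rho=1$.
\end{itemize}
In (\ref{eq:h}), each near term is at most $w_k$, and each far term is at most $C\delta w_k(1+x)|s+1-jk|^{-2}$. Hence $h\le Cw$.
\end{proof}

The next lemma reduces the construction to that of one scalar function.

\begin{lemma}\label{lem:glue}
Assume (\ref{eq:delta}). Let $F$ be a real scalar function, analytic on $\CC_{-\delta}$, with
\begin{equation}\label{eq:F}
w\le|F|\le3w\ \text{ on }\CC_{-\delta},\qquad\re F\ge c\Big(h+\frac w{|s+1|}\Big)\ \text{ on }\CC_0 .
\end{equation}
\begin{enumerate}
\item There is a unit $V$ with $\kappa(V)\le C/\delta$ such that $(s+1)^\rho VL^{-1}$ is PR.
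\item If $L(0)$ is nonsingular and $\lambda>0$, there is a unit $U$ with $\kappa(U)\le C/\delta$ such that $R=(s+1)^{-\rho-1}LU$ is NI and $R(0)=I/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a small constant $\epsilon\in(0,1]$, independent of $\delta$, define the real functions
\begin{equation}\label{eq:design}
S(s)=\delta\sum_{k\in\mc K}w_k\,[Z_k(s)-Z_k(s+\delta)],\qquad Z=FI+\epsilon S,\qquad V=(s+1)^{-\rho}ZL .
\end{equation}

\textbf{Step 1: Boundedness.} Let $s\in\CC_{-\delta/2}$. By the resolvent identity and Lemma \ref{lem:local}.2, a far term of $S$ has norm at most $C\delta^2w_k|s+1-jk|^{-2}$. The series therefore converges locally uniformly away from its poles, and its far part is bounded by $Cw$, by (\ref{eq:sum}). Since $\He A_k\le0$, we have $\|Z_k(s+\delta)\|\le C/\delta$. Thus
\begin{equation}\label{eq:near}
\Big\|S(s)-\delta\sum_{k\in\mc K\text{ near}}w_kZ_k(s)\Big\|\le Cw(s).
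\end{equation}
By Lemma \ref{lem:local}.3, $V$ is analytic and bounded by $C$ on $\CC_{-\delta/2}$.

\textbf{Step 2: Positivity.} On $\CC_0$ we have $\He(sI-A_k)^{-1}\ge0$. Hence $\He Z_k\ge0$, and (\ref{eq:h}) gives $\He S\ge-ChI$. By (\ref{eq:F}), for small $\epsilon$,
\begin{equation}\label{eq:pos}
\He Z\ge\tfrac12(\re F)I>0\qquad\text{on }\CC_0 .
\end{equation}

\textbf{Step 3: Invertibility.} Take $\lambda=0$ for part 1), and put $\hat Z=Z+\lambda I/s$ in both parts. For part 2), also define
\[
W=s(s+1)^{-\rho-1}\hat ZL=\frac s{s+1}V+\lambda(s+1)^{-\rho-1}L\in\mc H .
\]
Then $\|W\|_\infty\le C$, and $\|W(s)-\lambda L(0)\|\le C|s|$ on $\CC_0$. So there is a constant $s_0>0$ such that $\|W(s)^{-1}\|\le C$ for $s\in\CC_0$ with $|s|\le s_0$. In part 1) put $s_0=0$. We claim that
\begin{equation}\label{eq:claim}
\|L(s)^{-1}\hat Z(s)^{-1}\|\le\frac C{\delta w(s)},\qquad s\in\CC_0,\ |s|\ge s_0 .
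\end{equation}
On this set, $cw\le|F+\lambda/s|\le Cw$. The lower bound holds for large $|s|$ because $\rho>-1$, and on bounded sets because $\re F\ge c$ there.

\textbf{Case 1.} $d_k(s)\ge\delta$ for all $k$. Lemma \ref{lem:local}.2 and (\ref{eq:near}) give $\|S\|\le Cw$. Hence $\|\hat Z^{-1}\|\le C/w$ for small $\epsilon$. Also $\|L^{-1}\|\le C/\delta$, by Lemma \ref{lem:local}.4 if $x\le1$ and by (\ref{eq:data}) if $x>1$.

\textbf{Case 2.} $|s-z|<\delta$ for some $k$ and some $z\in\spec A_k$. Then $k\in\mc K$, and the term of (\ref{eq:h}) belonging to $z$ is at least $w_k/4$. By (\ref{eq:F}) and (\ref{eq:pos}), $\He\hat Z\ge cwI$. Therefore $|y|\le C|\hat Zy|/w$ for all $y$. For $l\ne k$ we have $d_l(s)\ge\eta$, so (\ref{eq:near}) gives $\|\hat Z-\epsilon\delta w_kZ_k\|\le Cw$. It follows that $|Z_ky|\le C|\hat Zy|/(\delta w)$. Lemma \ref{lem:local}.5 now yields (\ref{eq:claim}).

\textbf{Step 4: Conclusion.} For $\lambda=0$, (\ref{eq:claim}) says that $\|V^{-1}\|_\infty\le C/\delta$. With (\ref{eq:pos}), this proves 1). For $\lambda>0$, it gives $\|W^{-1}\|_\infty\le C/\delta$, so $U=W^{-1}$ is a unit. The function $sR=\hat Z^{-1}$ is PR, so $R$ is NI by Lemma \ref{lem:PR}. Finally $R(0)=L(0)W(0)^{-1}=I/\lambda$.
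\end{proof}

\subsection{Relative Degree Less Than Two Case}

In the rest of this section, $\rho=r-1$.

\begin{lemma}\label{lem:less}
Suppose the plant has relative degree $r>0$. If it is feedback equivalent to an NI system, then $r\le2$, the plant is weakly minimum phase, and it has no zero at the origin. For $r<2$ these conditions are sufficient, and one can achieve $\kappa(U)\le C$.
\end{lemma}

\begin{proof}
\textbf{Sufficiency.} Here $|\rho|<1$. Take $\delta=\eta$ and $F=(s+1)^\rho$. Then $\re F\ge\cos(\pi\rho/2)w$, so (\ref{eq:F}) follows from Lemma \ref{lem:sums}. Apply Lemma \ref{lem:glue}.2.

\textbf{Necessity.} Let $NU$ be NI. By Lemma \ref{lem:PR}, $L$ is invertible on $\CC_0$ and $Z=(sNU)^{-1}$ is PR. With $m(s)=(s+1)^r/s$, we have
\begin{equation}\label{eq:Z}
Z=mU^{-1}L^{-1},\qquad|m|\ge w\ \text{ on }\CC_0,\qquad|m|\le2w\ \text{ for }x\ge1 .
\end{equation}
For real $x\to\infty$, $\|Z(x)\|$ is bounded below by a positive multiple of $x^\rho$. It is $O(x)$ by (\ref{eq:harnack}). Hence $\rho\le1$.

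Put $a=\alpha+1$. By (\ref{eq:Z}), $\|Z(a+j\omega)\|$ is bounded by a multiple of $|a+j\omega|^\rho$. By (\ref{eq:harnack}), there is a constant $K$ with $\|Z(s)\|\le Kw(s)/x$ for $0<x\le a$. In this strip,
\[
\|L(s)^{-1}\|\le\frac{K\|U\|_\infty\,w(s)}{|m(s)|\,x}.
\]
This proves weak minimum phase. Since $w/|m|=|s|/|s+1|$, the right-hand side stays bounded as $s=x\downarrow0$. Hence $L(0)$ is nonsingular.
\end{proof}

\subsection{Relative Degree Two Case}

Now $\rho=1$. The choice $F=s+1$ no longer satisfies (\ref{eq:F}), because $h$ is of order $|\omega|$ near a lightly damped zero.

\begin{lemma}\label{lem:two}
Suppose the plant has relative degree two, satisfies (\ref{eq:data}), and has no zero at the origin. If $0<\delta\le\eta$ and $\delta\mu(\delta)\le1$, then $NU$ is NI for a unit with $\kappa(U)\le C/\delta$. Conversely, if $NU$ is NI for a unit $U$, then
\[
1/\delta+\mu(\delta)\le C\kappa(U)\qquad\text{for some }\delta\in(0,\sigma/2].
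\]
\end{lemma}

\begin{proof}
\textbf{Sufficiency.} We construct $F$ satisfying (\ref{eq:F}). On $\CC_{-\delta}$ define the modal sum
\[
\psi(s)=\delta\sum_{k\in\mc K,\,k\ge2}\ \sum_{z\in\spec A_k}\frac{w_k}{(s+\delta-z)(s+\delta-\bar z)} .
\]
In these terms $\im z\ge w_k/3$. By (\ref{eq:mass}), the series converges locally uniformly, and there is a constant $C_0$ with $0\le\psi<C_0$ on the real axis. Moreover, summing over the same terms,
\begin{equation}\label{eq:impsi}
\im\psi(s)=-2\omega\delta\sum\frac{w_k(x+\delta-\re z)}{|s+\delta-z|^2\,|s+\delta-\bar z|^2}.
\end{equation}
Unless $\psi\equiv0$, it takes nonreal values at nonreal points. Hence $\psi/C_0$ takes its values in $\Omega=\CC\setminus\big((-\infty,-1]\cup[1,\infty)\big)$.

The function $\psi$ need not be bounded on $\CC_0$, so we saturate it analytically. Let $\Phi$ be the inverse of the conformal map $\zeta\mapsto t=2\zeta/(1+\zeta^2)$ of the unit disc onto $\Omega$. We have $\im t=2(1-|\zeta|^2)\im\zeta/|1+\zeta^2|^2$, and $|1+\zeta^2|\ge3/4$ when $|\im\zeta|\le1/2$. Thus $\im\Phi(t)$ has the sign of $\im t$, and $|\im\Phi(t)|\ge\frac14\min\{1,|\im t|\}$. Put
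\[
F(s)=(s+1)\,\big[\,2+\Phi(\psi(s)/C_0)\,\big].
\]
Then $F$ is real and $w\le|F|\le3w$. By (\ref{eq:impsi}), on $\CC_0$,
\begin{equation}\label{eq:reF}
\re F=(1+x)(2+\re\Phi)-\omega\im\Phi\ \ge\ 1+x+c\min\{|\omega|,\,|\omega\im\psi|\}.
\end{equation}

It remains to prove $h\le C\re F$. Lemma \ref{lem:sums} gives $h\le C(1+x+|\omega|)$. By (\ref{eq:reF}) and symmetry, it is enough to show that
\[
h\le C(1+x+\omega|\im\psi|)\qquad\text{for }\omega>1+x .
\]
We split (\ref{eq:h}) into three groups.
\begin{itemize}
\item If $2\le k\le4\omega$, then $|s+\delta-\bar z|\le C\omega$. By (\ref{eq:impsi}), these terms sum to at most $C\omega|\im\psi|$.
\item The terms with $|k|\le1$ sum to at most $C$.
\item If $k\le-2$ or $k>4\omega$, then $|s+\delta-z|\ge cw_k$. By (\ref{eq:mass}), these terms sum to at most $C(1+x)$.
\end{itemize}
So (\ref{eq:F}) holds, and Lemma \ref{lem:glue}.2 applies.

\textbf{Necessity.} Scale $U$ so that $\|U\|_\infty=1$, and write $\kappa=\|U^{-1}\|_\infty\ge1$. Let $Z$ be as in (\ref{eq:Z}), and let $H=\tr\He Z$. By (\ref{eq:data}),
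\begin{equation}\label{eq:upper}
\|Z(1+j\omega)\|\le C\kappa(1+|\omega|),\qquad H(2)\le C\kappa .
\end{equation}
Let $\delta\le\sigma/2$, and let $z$ be a zero with $\re z\ge-\delta$ and $\im z=\omega$. The matrix $L(z)$ is singular, and $\|L'\|\le C$ for $x\ge-\sigma/2$. Hence $\|L(\delta+j\omega)^{-1}\|\ge c/\delta$, and (\ref{eq:Z}) gives
\[
\|Z(\delta+j\omega)\|\ge c(1+|\omega|)/\delta .
\]
Choose $\delta$ to be a small constant times $1/\kappa$, so that this lower bound is at least twice the first bound in (\ref{eq:upper}). Then (\ref{eq:harnack}), with $a=1$ and $x=\delta$, gives $H(1+j\omega)\ge c(1+|\omega|)$. By Harnack's inequality, $H(1+jt)\ge c(1+|\omega|)$ for $|t-\omega|\le1$. By Lemma \ref{lem:zeros}, each $t$ lies in at most $C$ of these intervals. The Poisson representation of $H$ on $\CC_1$ now gives
\[
\mu(\delta)\le C\int_{\mathbb R}\frac{H(1+jt)}{1+t^2}\,dt\le C\pi H(2)\le C\kappa . \qedhere
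\]
\end{proof}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Let $N\in\mc H$ have uniform relative degree $r>0$. It is feedback equivalent to an NI system, in the sense of Definition \ref{def:equiv}, if and only if
\begin{enumerate}
\item $r\le2$;
\item it is weakly minimum phase and has no zero at the origin; and
\item in the case $r=2$, it satisfies the M\"untz condition.
\end{enumerate}
The closed-loop DC gain can then be made equal to $I/\lambda$ for any $\lambda>0$.
\end{theorem}

\begin{proof}
The function $\mu$ is nondecreasing, so the M\"untz condition gives $\delta\mu(\delta)\le1$ for all small $\delta$. Apply Lemmas \ref{lem:less} and \ref{lem:two}. Both use Lemma \ref{lem:glue}.2, which assigns the DC gain.
\end{proof}

\begin{theorem}\label{thm:cost}
Let $N$ have relative degree $0<r\le2$, satisfy (\ref{eq:data}), and have no zero at the origin. Let $\kappa^*\in[1,\infty]$ be the infimum of $\kappa(U)$ over the units that make $NU$ NI. If $r<2$, then $\kappa^*\le C$. If $r=2$, then
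\begin{equation}\label{eq:cost}
c\Lambda\le\kappa^*\le C\Lambda,\qquad\Lambda:=\inf_{0<\delta\le\sigma/2}\Big(\frac1\delta+\mu(\delta)\Big).
\end{equation}
The constants depend only on $p,r,\sigma,M$ and an upper bound for $\|N(0)^{-1}\|$.
\end{theorem}

\begin{proof}
Take $\lambda=1$. Only the upper bound in (\ref{eq:cost}) remains to be shown. Suppose $\Lambda_1=1/\delta_1+\mu(\delta_1)$ is finite for some $\delta_1\le\sigma/2$, and put $\delta=\min\{\eta,1/\Lambda_1\}$. Then $\delta\le\delta_1$, $\delta\mu(\delta)\le1$ and $1/\delta\le C\Lambda_1$. Apply Lemma \ref{lem:two}.
\end{proof}

For delay systems the M\"untz condition takes a simpler form.

\begin{corollary}
Let $r=2$, and suppose $L(s)-L_0(s)\to0$ as $|s|\to\infty$ in $\CC_{-\sigma}$. Here $L_0(s)=\sum_iD_ie^{-s\tau_i}$, with $\tau_i\ge0$ and $\sum_i\|D_i\|e^{\sigma\tau_i}<\infty$. Then the plant is feedback equivalent to an NI system if and only if it is weakly minimum phase, has no zero at the origin, and has finitely many zeros in $\CC_{-\delta}$ for some $\delta>0$.
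\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. For necessity we may assume (\ref{eq:data}). If the last condition fails, there are zeros $z_n$ with $\re z_n\to0$ and $|z_n|\to\infty$. Along a subsequence, the translates of $L$ and of $L_0$ by $j\im z_n$ converge locally uniformly to the same function $L_\infty$. It satisfies $\det L_\infty(0)=0\ne\det L_\infty(1)$.

The function $L_0$ is almost periodic in $\omega$, uniformly in $x$. Hence $L(\cdot+jt)$ is as close to $L_\infty$ as we wish on a disc around the origin, for a relatively dense set of $t$. Given $\delta>0$, Rouch\'e's theorem then gives a zero within $\delta$ of $jt$ for all $t$ in such a set. So $\mu(\delta)=\infty$ for every $\delta$.
\end{proof}

\section{FEEDBACK EQUIVALENCE TO A POSITIVE REAL SYSTEM}\label{sec:PR}

The passivation criterion of \cite{KS,SKS,BIW} needs the same correction, one degree lower.

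\begin{theorem}\label{thm:PR}
Let $N\in\mc H$ have uniform relative degree $r\ge0$. It is feedback equivalent to a PR system if and only if $r\le1$, it is weakly minimum phase and, in the case $r=1$, it satisfies the M\"untz condition.
\end{theorem}

\begin{proof}
Put $\rho=r$.

\textbf{Sufficiency.} The constructions of $F$ in Lemmas \ref{lem:less} and \ref{lem:two} do not use invertibility of $L(0)$. Lemma \ref{lem:glue}.1 therefore gives a unit $V$ such that $VN^{-1}$ is PR. Its inverse $NV^{-1}$ is PR as well.

\textbf{Necessity.} The PR function $Z=(NU)^{-1}$ satisfies (\ref{eq:Z}) with $m=(s+1)^r$. Apart from the claim about the origin, the necessity proofs of Lemmas \ref{lem:less} and \ref{lem:two} use only this fact.
\end{proof}

We can now interpret Definition \ref{def:wmp} in the time domain. In the next statement, $u$ is the input under which the output of $L$ follows $f$ on $[0,1]$ and is zero afterwards.

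\begin{corollary}\label{cor:time}
A plant with a uniform relative degree is weakly minimum phase if and only if there is a constant $K$ with the following property. For every $f\in L^2(0,1;\CC^p)$, the signal $u$ with Laplace transform $\hat u=L^{-1}\hat f$ satisfies
\[
\sup_{t\ge0}\|u\|_{L^2(t,t+1)}\le K\|f\|_{L^2(0,1)} .
\]
\end{corollary}

\begin{proof}
Suppose the bound holds. Then $\hat u$ is analytic on $\CC_0$, where $L\hat u=\hat f$ and $|\hat u(s)|\le K(1+1/x)\|f\|$. Given $s$ with $0<x\le\alpha+1$, take $f(t)=e^{j\omega t}\xi$, so that $\hat f(s)=(1-e^{-x})\xi/x$. This shows that $L(s)$ is invertible with the required bound.

Conversely, Theorem \ref{thm:PR} applied to $L$ gives $L^{-1}=UZ$, with $U$ a unit and $Z$ PR. Since $Z$ is bounded on every $\CC_a$ with $a>0$, it defines a causal time-invariant operator $\mc Z$. Apply Parseval's identity on $x=a$ and let $a\downarrow0$. This shows that the form $q(f,g)=\langle\mc Zf,g\rangle+\langle f,\mc Zg\rangle$ is positive semidefinite on compactly supported signals. If $g$ is supported in $[t,t+1]$ with $t\ge1$, causality and the Cauchy--Schwarz inequality give
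\[
|\langle\mc Zf,g\rangle|^2=|q(f,g)|^2\le q(f,f)\,q(g,g)\le K_1\|f\|^2\|g\|^2 ,
\]
with $K_1$ independent of $t$. So $\mc Zf$ is uniformly bounded on unit intervals. Since $U\in\mc H$, its response to each unit piece decays exponentially in the same norms. Summing the responses proves the bound.
\end{proof}

\section{CONTROL OF SYSTEMS WITH SNI UNCERTAINTY}\label{sec:robust}

For $\gamma>0$, let $\mc D_\gamma$ be the uncertainty class of \cite{SPV1}. It consists of the rational SNI functions $\Delta$ with $\Delta(\infty)\ge0$ and $\lambda_{\max}(\Delta(0))\le\gamma$. We connect the uncertainty at the new input, $v=\Delta y$, and call the loop stable if $I-NU\Delta$ is a unit. The necessity part below is a converse NI theorem of the kind obtained in \cite{KZL}.

\begin{theorem}
Let $N\in\mc H$ have uniform relative degree $r>0$, and let $\gamma>0$. There is a unit $U$ for which the loop is stable for every $\Delta\in\mc D_\gamma$ if and only if Conditions 1)--3) of Theorem \ref{thm:main} hold.
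\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Choose $U$ so that $R=NU$ is NI and $R(0)=I/\lambda$ with $\lambda>\gamma$. We use the usual homotopy argument \cite{KPR}. For $\tau\in[0,1]$, the matrix $I-\tau R\Delta$ is nonsingular at $s=0$. Suppose $y=\tau Rv$ and $v=\Delta y$ at $s=j\omega$, with $\omega>0$ and $y\ne0$. The SNI property gives $\im y^*v<0$, and the NI property gives $\im v^*y\le0$. These are incompatible, so $\det(I-\tau R\Delta)$ has no imaginary zeros. Since $R\Delta\to0$ at infinity, the argument principle shows that it has none in $\CC_0$. Thus $I-R\Delta$ is a unit.

\textbf{Necessity.} By Theorem \ref{thm:main}, it suffices to show that $R=NU$ is NI. If it is not, there are $\omega_0>0$ and $v$ such that $y=R(j\omega_0)v$ satisfies $\im y^*v<0$. We first find real symmetric matrices $\Sigma_1$ and $\Sigma_2>0$ with $(\Sigma_1-j\Sigma_2)y=v$.

If $y$ is a multiple of a real vector, scale $v$ so that $y$ is real. Then solve $\Sigma_1y=\re v$ and $\Sigma_2y=-\im v$, which is possible since $y^T\im v<0$. Otherwise, take $\Sigma_2=\theta I$, where $\theta>0$ makes $y^*(v+j\theta y)$ real. The vectors $\re y$ and $\im y$ are independent, and this reality is exactly the compatibility condition for a real symmetric solution of $\Sigma_1y=v+j\theta y$.

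By simultaneous congruence, $\Sigma_1-j\Sigma_2=T\diag\big((a_i+jb_i\omega_0)^{-1}\big)T^T$, with $T$ real and nonsingular, $a_i$ real and $b_i>0$. For small $\epsilon>0$, the function
\[
\Delta(s)=T\diag\Big(\frac\epsilon{s^2+\omega_0^2+\epsilon(a_i+b_is)}\Big)T^T
\]
belongs to $\mc D_\gamma$ and satisfies $\Delta(j\omega_0)y=v$. Hence $I-R\Delta$ is singular at $j\omega_0$, and the loop is not stable.
\end{proof}

\section{ILLUSTRATIVE EXAMPLE}\label{sec:example}

Let $\phi(\xi,t)$, $0\le\xi\le1$, be the displacement of a uniform structure on which a force $f$ acts at $\xi=0$. We compare a rod with free ends, $\phi_{tt}=\phi_{\xi\xi}$, and an Euler--Bernoulli beam with sliding ends, $\phi_{tt}=-\phi_{\xi\xi\xi\xi}$. Both have the mode shapes $1$ and $\sqrt2\cos k\pi\xi$. The frequencies are $\omega_k=k\pi$ for the rod and $\omega_k=k^2\pi^2$ for the beam. The transfer function from $f$ to $\phi_t(0,t)$ is
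\[
Y(s)=\frac1s+\sum_{k\ge1}\frac{2s}{s^2+\omega_k^2}.
\]
Mount the driven end on a spring and a damper, so that $f=u-\phi(0,t)-\phi_t(0,t)$. The output is the centre of mass $y=\int_0^1\phi\,d\xi$, which satisfies $\ddot y=f$. With $r=2$ and $b=s/(s+1)$, we obtain
\[
N=\frac1{s^2+s(s+1)Y},\qquad L^{-1}=b\,(b+Y),\qquad N(0)=1 .
\]
The zeros are $\pm j\omega_k$, $k\ge1$, and they are simple. For $x\ge0$ and $s\ne0$ we have $\re b>0$, and $\re Y\ge0$ wherever $Y$ is finite. Hence $L$ has no poles in the closed right half-plane.

\emph{The rod.} Here $Y=\coth s$ and
\[
N(s)=\frac{1-e^{-2s}}{s\,(2s+1+e^{-2s})}.
\]
Thus $L\in\mc H$, and $|L^{-1}|$ is bounded on $\CC_0$ by a multiple of $1/(1-e^{-2x})$. The plant has relative degree two, is weakly minimum phase, and has no zero at the origin. But $\sum1/\omega_k=\infty$. By Theorem \ref{thm:main}, no regular feedback, static or dynamic, makes it both exponentially stable and NI.

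\emph{The beam.} Let $j\omega_*$ be a pole of $Y$ nearest to $s$. The other poles contribute $O(|s|^{-1/2}\log|s|)$ to $Y$. Hence, as $|s|\to\infty$ in $\CC_{-1/2}$,
\[
L(s)^{-1}=(1+o(1))\,\frac{s+1-j\omega_*}{s-j\omega_*}.
\]
The fraction has modulus at least $1$ on $\CC_{-1/2}$ and at most $1+1/x$ on $\CC_0$. So this plant also has relative degree two and is weakly minimum phase. Now $\sum1/\omega_k<\infty$, and the beam is feedback equivalent to an NI system.

\emph{Truncated models.} For either structure, keep the rigid mode and $n$ flexible modes. In place of the mount, use the state feedback that moves every pole one unit to the left. This gives
\[
N_n(s)=\frac{L_n(s)}{(s+1)^2},\qquad L_n(s)=\prod_{k=1}^n\frac{s^2+\omega_k^2}{(s+1)^2+\omega_k^2}.
\]
We have $|L_n|\le1$ on $\CC_{-1/2}$, and
\[
|L_n(s)|^{-2}=\prod_{\pm}\prod_{k=1}^n\Big(1+\frac{2x+1}{|s\pm j\omega_k|^2}\Big).
\]
On $\CC_0$, the factor of the nearest zero is at most $(1+1/x)^2$. The product of the others is uniformly bounded, because the frequencies are at least $\pi$ apart. For the same reason, $|N_n(0)^{-1}|$ is uniformly bounded. The constants in Theorem \ref{thm:cost} are therefore independent of $n$, and $\kappa^*$ is of order $1+\sum_{k\le n}1/\omega_k$. This is of order $\log n$ for the rod and is bounded for the beam.

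\begin{remark}
The beam shows why Definition \ref{def:equiv} allows dynamic feedback. Put $\omega_{-k}=-\omega_k$ and use modal coordinates with $\dot q_k=j\omega_kq_k+f$. Consider a real static law $f=k_0v+k_1y+k_2\dot y+\sum_{k\ne0}c_kq_k$ with bounded gains $c_k$. The closed-loop impedance $Z=(sR)^{-1}$ satisfies
\[
k_0Z=s-k_2-\frac{k_1}s-s\sum_{k\ne0}\frac{c_k}{s-j\omega_k}.
\]
Suppose that $R=NU$ is NI for a unit $U$. Then $Z$ has a pole with positive residue at every $j\omega_k$, so every $c_k$ is imaginary. Hence $\re Z(j\omega)$ is constant, while $\im Z(j\omega)$ vanishes between consecutive poles. This contradicts the lower bound on $|Z(j\omega)|/|\omega|$ implied by (\ref{eq:Z}). No such static law exists.
\end{remark}

\section{CONCLUSION AND FUTURE WORK}\label{sec:conclusion}

We have characterized the square, exponentially stable plants of uniform relative degree $r>0$ that regular dynamic feedback can make exponentially stable and NI. Below relative degree two, the conditions found in \cite{SPV1} are still the whole answer. At relative degree two, the lightly damped zeros must also satisfy the M\"untz condition, and (\ref{eq:cost}) gives the cost of the feedback up to constants. The same obstruction occurs for passivation at relative degree one.

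Three problems are left open. The first is to treat mixed relative degrees, as \cite{SPV2} does in finite dimensions, and plants that have no relative degree. The second is to determine when static feedback suffices. The third concerns structures that cannot be exponentially stabilized, for which a weaker notion of closed-loop stability is needed.

\end{document}
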